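# Operator Perspective Reformulations of Nonseparable Convex Programs with Indicator Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perspective reformulation gives the convex hull of a separable convex cost whose variables are switched on and off by indicators. We obtain the closed convex hull for a class of costs that need be neither separable nor quadratic. The cost is submodular and consists of a convex quadratic plus convex functions, with concave derivatives, of nonnegative linear forms. Its variables have nonnegative lower bounds and no upper bounds. We first describe the hull, in polynomially many variables, by an infinite family of linear inequalities that extends the perspective cuts. When the non-quadratic terms are operator convex, we then show that one operator perspective constraint per term implies the whole family. The result is an exact conic formulation of polynomial size. It covers entropy and shifted logarithmic costs, and it is semidefinite for costs $x_i^p$ with fixed rational $p\in[1,2]$. The quadratic coupling may be any positive semidefinite matrix with nonpositive off-diagonal entries. An example shows that the construction does not extend to upper bounds.

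**Key words.** Mixed-integer nonlinear programming – perspective functions – operator convexity – submodularity

## 1. Introduction

Suppose that a binary variable $z$ forces a vector to be zero when $z=0$ and to lie in a bounded convex set when $z=1$. Günlük and Linderoth [16] describe the convex hull of this disjunction by perspective functions. For a separable cost, their result amounts to replacing each term $f_i(x_i)$, with $f_i(0)=0$, by $z_if_i(x_i/z_i)$. If the cost couples variables that belong to different indicators, this replacement is in general only a relaxation. The disjunctive formulation of Ceria and Soares [8] is still exact, but it has $2^m$ pieces for $m$ indicators.

We show that, for a class of coupled costs, term-by-term reformulation becomes exact again when the two arguments of the perspective are matrices. The set we study is

$$
W=\Big\{(w,x,z)\in\mathbb R\times\mathbb R^n\times\{0,1\}^m:\ w\ge F(x),\ \ x_i\ge l_iz_{\kappa(i)},\ \ x_i(1-z_{\kappa(i)})=0\ \ \forall i\Big\}.
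$$

Here $l\in\mathbb R^n_+$, and $\kappa(i)\in\{0,\dots,m\}$ names the indicator that controls $x_i$. We put $z_0=1$, so variables with $\kappa(i)=0$ are always on. One indicator may control several variables. The cost is a finite sum

$$
F(x)=\sum_{r\in R}f_r(a_r^Tx).
$$

Let $\mathcal F$ be the class of continuous convex functions on $[0,\infty)$ that have a concave derivative on $(0,\infty)$. We make two assumptions.

* **(A1)** $R$ is the disjoint union of $R_1$ and $R_2$. For $r\in R_1$, we have $f_r(s)=s^2$ and $a_r$ is arbitrary. For $r\in R_2$, we have $f_r\in\mathcal F$ and $a_r\ge0$.
* **(A2)** $F$ is submodular on $\mathbb R^n_+$. That is, $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum.

The main example is

$$
F(x)=x^TQx+\sum_{i=1}^nf_i(x_i),\qquad Q\succeq0,\quad Q_{ij}\le0\ \ (i\ne j),\quad f_i\in\mathcal F. \tag{1}
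$$

Theorem 1 describes $\operatorname{cl\,conv}(W)$ under (A1) and (A2) by linear inequalities in an extended space. Our main result, Theorem 2, assumes in addition that $f_r$ is operator convex for $r\in R_2$. It describes $\operatorname{cl\,conv}(W)$ by $O(nm^4)$ linear constraints and one conic constraint per term, on matrices of order $O(m^2)$. Examples of operator convex functions are

$$
s^p\ \ (1\le p\le2),\qquad -s^p\ \text{ and }\ (s+\beta)^{-p}\ \ (0<p\le1),\qquad s\log s,\qquad -\log(s+\beta),
$$

where $\beta>0$.

Earlier extensions of the perspective reformulation follow two lines. The first allows general convex functions but requires separability or small rank. See Wei et al. [29], Shafiee and Kılınç-Karzan [25], and Han and Gómez [17], whose formulations are exponential in the rank.

The second line allows large rank but requires a quadratic cost. Wei et al. [28] reduce the hull to one semidefinite constraint and a polytope, which may have exponential size. Compact formulations are known for tridiagonal matrices [22], and for low-rank and certain tree-structured matrices [9]. Fattahi and Gómez [12] give formulations that are exact in a probabilistic sense. For matrices with the sign pattern in (1), Atamtürk and Gómez [3] derive valid inequalities. Liu et al. [21] give a relaxation for such matrices, with exponentially many inequalities, that is exact when the linear objective coefficients of $x$ share a sign.

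Linear optimization over sets such as $W$ reduces to submodular minimization [18], but that reduction does not give a compact formulation. To our knowledge, no exact formulation of polynomial size was known for non-quadratic costs with full-rank coupling on an arbitrary graph, even for (1) with $f_i(s)=s^{3/2}$.

Section 2 treats a single term of $F$, and Section 3 assembles the terms into the hull. Section 4 relates the result to earlier work and explains why upper bounds are excluded. Section 5 gives applications, and Section 6 concludes.

## 2. A Single Convex Term

This section concerns one continuous variable $s$ and the indicators $z\in\{0,1\}^m$. Polynomials in $z$ are viewed as functions on $\{0,1\}^m$, so $z_k^2=z_k$. An *$h$-product* is a product of at most $h$ factors of the form $z_k$ or $1-z_k$. The empty product is $1$.

### 2.1. Chain Inequalities

A *chain* consists of an ordering of the indicators and numbers $s_0,\dots,s_m$. For $f\in\mathcal F$ we require $0<s_0\le\dots\le s_m$. For the square function on $\mathbb R$, the numbers are arbitrary. We write all formulas for the ordering $1,\dots,m$. Put

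$$
d_k=s_k-s_{k-1},\qquad \Delta_k=f'(s_k)-f'(s_{k-1}),\qquad T_k(s)=f(s_k)+f'(s_k)(s-s_k),
$$

and define

$$
U_f(s,z)=T_0(s)+\sum_{k=1}^mz_k\big(T_k(s)-T_{k-1}(s)\big)+\sum_{1\le j<k\le m}(1-z_j)z_k\,d_j\Delta_k. \tag{2}
$$

When exactly the first $k$ indicators are on, $U_f$ is the tangent $T_k$. For a fixed chain, $U_f$ depends linearly on $f$, and $U_f=f$ when $f$ is affine. We call $f(s)\ge U_f(s,z)$ a *chain inequality*.

**Lemma 1.** *Let $v_k=s_0+\sum_{j=1}^kz_jd_j$.*

*(i) If $f(s)=s^2$, then $U_f(s,z)=2v_ms-v_m^2\le s^2$ for all $s\in\mathbb R$.*

*(ii) If $f\in\mathcal F$, then $U_f(s,z)\le f(s)$ for all $s\ge0$.*

*Proof.* Let $H_k=\sum_{1\le j<k}(1-z_j)d_j=s_{k-1}-v_{k-1}$, and let $f''$ be the right derivative of $f'$. If $z_k=1$, the terms of (2) with index $k$ add up to

$$
\int_{s_{k-1}}^{s_k}(s+H_k-\theta)f''(\theta)\,d\theta=\int_{v_{k-1}}^{v_k}(s-\theta)f''(\theta+H_k)\,d\theta .
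$$

If $z_k=0$, these terms vanish and $v_k=v_{k-1}$. Hence

$$
U_f(s,z)=T_0(s)+\sum_{k=1}^m\int_{v_{k-1}}^{v_k}(s-\theta)f''(\theta+H_k)\,d\theta. \tag{3}
$$

For $f(s)=s^2$, the right-hand side is $T_0(s)+\int_{s_0}^{v_m}2(s-\theta)\,d\theta=2v_ms-v_m^2$.

For $f\in\mathcal F$, the function $f''$ is nonnegative and nonincreasing. Also $H_k\ge0$ and $v_{k-1}\le v_k$. The sum in (3) is therefore at most $\int_{s_0}^\infty(s-\theta)_+f''(\theta)\,d\theta\le f(s)-T_0(s)$. ∎

Concavity of the derivative is necessary in (ii). Let $f$ be twice continuously differentiable, and take $z=(0,1)$, the chain $(s_0,s_1,s_1+d)$ and $s=s_0+d$. By (3), the chain inequality reads

$$
\int_0^d(d-\theta)\big(f''(s_0+\theta)-f''(s_1+\theta)\big)\,d\theta\ge0.
$$

Dividing by $d^2$ and letting $d\to0$ gives $f''(s_0)\ge f''(s_1)$.

### 2.2. The Reciprocal Function

A compact formulation requires an algebraic proof of the chain inequalities whose degree does not grow with $m$. The next lemma gives one for $1/s$.

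**Lemma 2.** *Let $f(s)=1/s$ and $0<s_0\le\dots\le s_m$. Write $U_f(s,z)=B(z)-sA(z)$, where $A$ is affine and $B$ is quadratic. Then $4A-B^2$ is a nonnegative combination of $4$-products.*

*Proof.* Let $\rho_k=1/s_k$. Then $T_k(s)=2\rho_k-\rho_k^2s$ and $\Delta_k=\rho_{k-1}^2-\rho_k^2\ge0$. Put

$$
\epsilon_k=2(\rho_{k-1}-\rho_k)-s_{k-1}\Delta_k=s_{k-1}(\rho_{k-1}-\rho_k)^2\ge0 .
$$

For $j=0,\dots,m$, define

$$
\alpha_j=\sum_{k>j}z_k\Delta_k,\qquad \gamma_j=\sum_{k>j}z_k\Big(\epsilon_k+\Delta_k\sum_{j<i<k}z_id_i\Big),
$$

$$
A_j=\rho_j^2-\alpha_j,\qquad B_j=2\rho_j-s_j\alpha_j-\gamma_j .
$$

The polynomials $\alpha_j$ and $\gamma_j$ have nonnegative coefficients, and their degrees are at most one and two. Substituting $\sum_{i<k}(1-z_i)d_i=s_{k-1}-s_0-\sum_{i<k}z_id_i$ in (2) shows that $A=A_0$ and $B=B_0$. Expanding the square gives

$$
D_j:=4A_j-B_j^2=4\rho_j\gamma_j-(s_j\alpha_j+\gamma_j)^2. \tag{4}
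$$

In particular, $D_m=0$.

We compare $D_{j-1}$ with $D_j$. If $z_j=1$, then $\alpha_{j-1}=\alpha_j+\Delta_j$ and $\gamma_{j-1}=\gamma_j+\epsilon_j+d_j\alpha_j$. It follows that $A_{j-1}=A_j$ and $B_{j-1}=B_j$, so $D_{j-1}=D_j$. If $z_j=0$, then $\alpha_{j-1}=\alpha_j$ and $\gamma_{j-1}=\gamma_j$, and the difference can be read from (4). Summing the differences, we get

$$
4A-B^2=\sum_{j=1}^m(1-z_j)\Big[4(\rho_{j-1}-\rho_j)\gamma_j+d_j\alpha_j\big((s_{j-1}+s_j)\alpha_j+2\gamma_j\big)\Big].
$$

Each bracket has nonnegative coefficients and degree at most three. ∎

### 2.3. The Operator Perspective

A continuous function $f$ on $[0,\infty)$ is *operator convex* if $Y\mapsto f(Y)$ is convex, in the semidefinite order, on positive semidefinite matrices of every size. By [19, Theorem 8.1], this holds if and only if

$$
f(s)=f(0)+c_1s+c_2s^2+\int_{(0,\infty)}\Big(\frac{s}{1+\theta}-\frac{s}{s+\theta}\Big)\,d\mu(\theta), \tag{5}
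$$

where $c_1\in\mathbb R$, $c_2\ge0$, and $\mu$ is a nonnegative measure with $\int(1+\theta)^{-2}d\mu<\infty$.

The integrand is $\theta/(s+\theta)$ plus an affine function of $s$. Its derivative in $s$ is concave, and is $O((1+\theta)^{-2})$ uniformly on compact subsets of $s>0$. We may therefore differentiate under the integral for $s>0$, and $f\in\mathcal F$.

Let $\phi(z)$ be the vector of the $N=1+m(m+1)/2$ multilinear monomials of degree at most two. Let $e$ be the unit vector with $e^T\phi=1$. For symmetric matrices $M\succeq0$ and $Z\succ0$ of order $N$, define

$$
g_f(M,Z)=e^TZ^{1/2}f\big(Z^{-1/2}MZ^{-1/2}\big)Z^{1/2}e .
$$

This is a diagonal entry of the *operator perspective* of $f$, which is jointly convex when $f$ is operator convex [11, 10]. The function $g_f$ is also continuous and positively homogeneous on its domain. Thus

$$
K_f=\operatorname{cl}\{(t,M,Z):\ M\succeq0,\ Z\succ0,\ t\ge g_f(M,Z)\}
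$$

is a closed convex cone. For the square function on $\mathbb R$ we use instead

$$
K_{\rm sq}=\left\{(t,M,Z):\ \begin{pmatrix}t&(Me)^T\\ Me&Z\end{pmatrix}\succeq0\right\}.
$$

One constraint of this kind implies the linearized chain inequalities for all orderings and all choices of $s_0,\dots,s_m$.

**Lemma 3.** *Let $\Lambda$ be a linear functional on the functions $p_0(z)+sp_1(z)$ with $\deg p_0,\deg p_1\le4$. Let $Z=\Lambda(\phi\phi^T)$ and $M=\Lambda(s\phi\phi^T)$.*

*(i) If $f(s)=s^2$ and $(t,M,Z)\in K_{\rm sq}$, then $t\ge\Lambda(U_f)$ for every chain.*

*(ii) Let $f$ be operator convex, and suppose that $\Lambda(\pi)\ge0$ and $\Lambda(s\pi)\ge0$ for every $4$-product $\pi$. If $(t,M,Z)\in K_f$, then $t\ge\Lambda(U_f)$ for every chain.*

*Proof.* (i) Write $v_m=c^T\phi$. The matrix inequality gives $t\ge2c^TMe-c^TZc=\Lambda(2v_ms-v_m^2)$. Now apply Lemma 1(i).

(ii) Assume first that $Z\succ0$. Then $t\ge g_f(M,Z)$ by continuity, so it suffices to show

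$$
g_f(M,Z)\ge\Lambda(U_f). \tag{6}
$$

For affine $f$, both sides are equal. For $f(s)=s^2$ we have $g_f=(Me)^TZ^{-1}Me$, and (6) follows from (i).

Next let $f(s)=1/(s+\theta)$ with $\theta>0$. Apply Lemma 2 to the numbers $s_k+\theta$. It gives $U_f=B-(s+\theta)A$ and

$$
\Lambda\big((s+\theta)(A-B^2/4)\big)\ge0.
$$

Write $B/2=c^T\phi$. Since $M+\theta Z\succ0$,

$$
\begin{aligned}
g_f(M,Z)&=(Ze)^T(M+\theta Z)^{-1}Ze\ \ge\ 2c^TZe-c^T(M+\theta Z)c\\
&=\Lambda\big(B-(s+\theta)B^2/4\big)\ \ge\ \Lambda\big(B-(s+\theta)A\big).
\end{aligned}
$$

This is (6) for $1/(s+\theta)$.

Both sides of (6) are linear combinations of finitely many values of $f$ and of the numbers $f'(s_k)$, with coefficients that do not depend on $f$. Integrating with (5) therefore proves (6) for every operator convex $f$.

If $Z$ is singular, let $\Lambda^\circ$ be the expectation with $s=1$ and $z$ uniform on $\{0,1\}^m$. Its matrices satisfy $M^\circ=Z^\circ\succ0$, and $(f(1),M^\circ,Z^\circ)\in K_f$. Apply the first case to $\Lambda+\varepsilon\Lambda^\circ$ and $t+\varepsilon f(1)$, and let $\varepsilon\to0$. ∎

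### 2.4. Semidefinite Representation

Rational matrix powers have semidefinite representations built from matrix geometric means [24, 13]. We give a simple variant of these constructions, because we need it at singular matrices.

Let $p=k/q\in(0,1]$ with $k,q$ positive integers, and let $\beta\ge0$. Consider the system

$$
\begin{gathered}
M\succeq0,\qquad G_0=Z,\qquad G_q=M+\beta Z,\qquad G_0,\dots,G_q\succeq0,\\
\begin{pmatrix}G_{j-1}&G_j\\ G_j&G_{j+1}\end{pmatrix}\succeq0\quad(0<j<q).
\end{gathered} \tag{7}
$$

**Lemma 4.** *In each of the following cases, $K_f$ is the projection of (7) together with the stated constraint.*

*(i) For $f(s)=-(s+\beta)^p$: $\ t\ge-e^TG_ke$.*

*(ii) For $f(s)=(s+\beta)^{2-p}$: $\ \begin{pmatrix}t&(G_qe)^T\\ G_qe&G_k\end{pmatrix}\succeq0$.*

*(iii) For $f(s)=(s+\beta)^{-p}$ with $\beta>0$: $\ \begin{pmatrix}t&(Ze)^T\\ Ze&G_k\end{pmatrix}\succeq0$.*

*Proof.* System (7) implies $2G_j\preceq G_{j-1}+G_{j+1}$, and hence $0\preceq G_j\preceq G_0+G_q$. So the projection is closed.

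For $Z\succ0$, let $Y=Z^{-1/2}G_qZ^{-1/2}$ and $G_j^*=Z^{1/2}Y^{j/q}Z^{1/2}$. The matrices $G_j^*$ satisfy all the constraints whenever $t\ge g_f(M,Z)$. Thus the projection contains $K_f$.

Conversely, take a solution. Add to it a small multiple of the solution $t=f(1)$, $M=Z=I$, $G_j=(1+\beta)^{j/q}I$. Since $K_f$ is closed, it suffices to treat the resulting solution, in which all $G_j\succ0$.

Let $c_j>0$ be the least number with $G_j\preceq c_jG_j^*$. We use the maximal property of the geometric mean [2]: if $P,P'\succ0$ commute, $G$ is symmetric, and $\begin{pmatrix}P&G\\ G&P'\end{pmatrix}\succeq0$, then $G\preceq(PP')^{1/2}$. After a congruence by $Z^{-1/2}$, this property and (7) give

$$
c_j\le\sqrt{c_{j-1}c_{j+1}}\le(c_{j-1}+c_{j+1})/2.
$$

As $c_0=c_q=1$, we get $G_k\preceq G_k^*$. Each stated constraint remains true when $G_k$ is replaced by $G_k^*$. It then says $t\ge g_f(M,Z)$, directly in (i) and by a Schur complement in (ii) and (iii). ∎

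## 3. The Convex Hull of $W$

### 3.1. An Extended Space

For $h\ge2$, let $L$ be a linear functional on the functions $p_0(z)+\sum_ix_ip_i(z)$ in which every $p_i$ has degree at most $h$. It is specified by its $O(nm^h)$ values on monomials, and these values are the variables of our formulations. Let $\mathcal L_h$ be the polyhedron defined by the following constraints, for all $i$:

$$
\begin{aligned}
&L(1)=1,\qquad L\big(x_i(1-z_{\kappa(i)})\big)=0,\\
&L(\pi)\ge0,\qquad L(x_i\pi)\ge0&&\text{for every $h$-product }\pi,\\
&L\big((x_i-l_iz_{\kappa(i)})\pi\big)\ge0&&\text{for every $1$-product }\pi .
\end{aligned}
$$

These are constraints of Sherali–Adams type [26]. Evaluation at a point of $W$ satisfies them.

### 3.2. A Chain of Minimizers

Let $z^k$ be the binary vector in which exactly the first $k$ indicators are on. The values of $x$ that are feasible with $z^k$ form the set

$$
X_k=\{x:\ x_i\ge l_i\text{ if }\kappa(i)\le k,\ \ x_i=0\text{ otherwise}\}.
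$$

**Lemma 5.** *Let $G$ be differentiable and submodular on $\mathbb R^n_+$, and suppose it attains its minimum $\omega_k$ on each $X_k$. Then there are minimizers $y^k\in X_k$ with $y^0\le\dots\le y^m$. Put*

$$
g^k=\nabla G(y^k),\quad d^k=y^k-y^{k-1},\quad \Delta^k=g^k-g^{k-1},\quad T_k(x)=\omega_k+(g^k)^T(x-y^k),
$$

$$
U_G=T_0+\sum_{k=1}^mz_k(T_k-T_{k-1})+\sum_{1\le j<k\le m}(1-z_j)z_k\,(d^j)^T\Delta^k .
$$

*Then every $L\in\mathcal L_2$ satisfies*

$$
L(U_G)\ge\omega_0+\sum_{k=1}^mL(z_k)(\omega_k-\omega_{k-1}).
$$

*Proof.* The first claim follows by the usual lattice argument [27]. Given $y^{k-1}$, let $y$ minimize $G$ on $X_k$. Then $y\wedge y^{k-1}\in X_{k-1}$ and $y\vee y^{k-1}\in X_k$. Submodularity shows that $y^k=y\vee y^{k-1}$ also minimizes $G$ on $X_k$.

For the second claim, write $U_G=\omega_0+\sum_kz_k(\omega_k-\omega_{k-1})+\sum_iE_i$, where

$$
\begin{aligned}
E_i={}&x_i\Big(g_i^0+\sum_kz_k\Delta_i^k\Big)-\Big[g_i^0y_i^0+\sum_kz_k\big(g_i^ky_i^k-g_i^{k-1}y_i^{k-1}\big)\Big]\\
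&+\sum_{j<k}(1-z_j)z_kd_i^j\Delta_i^k .
\end{aligned}
$$

We show that $L(E_i)\ge0$. Let $p=\kappa(i)$. For $k<p$ we have $y_i^k=0$. For $k\ge p$, optimality gives $g_i^k\ge0$ and $g_i^k(y_i^k-l_i)=0$. Since $y_i^k$ is nondecreasing in $k$,

$$
j\ge p\ \text{ and }\ y_i^j>l_i\quad\Longrightarrow\quad g_i^k=0\ \text{ for all }k\ge j. \tag{8}
$$

We draw two conclusions.

First, $\Delta_i^k\le0$ for $k\ne p$. If $d_i^k=0$, this holds because submodularity makes $\partial_iG$ nonincreasing in the other coordinates. If $d_i^k>0$, then $k>p$ and $y_i^k>l_i$, so $g_i^k=0\le g_i^{k-1}$.

Second, for $1\le j<k$, the product $d_i^j\Delta_i^k$ equals $l_i\Delta_i^k$ if $j=p$ and is zero otherwise. For $j<p$ we have $d_i^j=0$. For $j>p$, either $d_i^j=0$ or (8) gives $\Delta_i^k=0$. For $j=p$, either $d_i^p=l_i$ or (8) gives $\Delta_i^k=0$.

The bracket in $E_i$ equals $l_i\big(z_pg_i^p+\sum_{k>p}z_k\Delta_i^k\big)$. By the second conclusion, the last sum in $E_i$ equals $l_i(1-z_p)\sum_{k>p}z_k\Delta_i^k$. Both expressions are also correct for $p=0$, since $z_0=1$. Collecting terms gives

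$$
E_i=(x_i-l_iz_p)\Big(g_i^m-\sum_{k>p}\Delta_i^k(1-z_k)\Big)-\sum_{k=1}^p\Delta_i^k\,x_i(1-z_k).
$$

The term with $k=p$, if present, vanishes under $L$. All other terms are nonnegative under $L$, because $g_i^m\ge0$, $\Delta_i^k\le0$ and $L\in\mathcal L_2$. ∎

### 3.3. Description by Chain Inequalities

**Theorem 1.** *Assume (A1) and (A2). Then $(\bar w,\bar x,\bar z)\in\operatorname{cl\,conv}(W)$ if and only if there are $L\in\mathcal L_2$ and $t\in\mathbb R^R$ such that*

$$
\bar x=L(x),\qquad \bar z=L(z),\qquad \bar w\ge\sum_{r\in R}t_r, \tag{9}
$$

$$
t_r\ge L\big(U_{f_r}(a_r^Tx,z)\big)\quad\text{for every }r\in R\text{ and every chain.} \tag{10}
$$

*Proof.* Let $P$ be the set of points for which such $L$ and $t$ exist. It is convex, and it contains $W$ by Lemma 1.

The set $P$ is also closed. The constraints of $\mathcal L_h$ give $0\le L(\pi)\le1$ and $0\le L(x_i\pi)\le\bar x_i$ for every monomial $\pi$ of degree at most $h$. The chain $s_0=\dots=s_m=1$ bounds each $t_r$ below by an affine function of $\bar x$, and (9) then bounds it above. So $(L,t)$ stays bounded along any convergent sequence in $P$. Hence $\operatorname{cl\,conv}(W)\subseteq P$.

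For the reverse inclusion, we show that $P$ satisfies every inequality

$$
w-b^Tx+c^Tz\ge c_0 \tag{11}
$$

that is valid for $W$. This suffices for the following reasons. No valid inequality has a negative coefficient on $w$. At least one inequality (11) is valid, because $F$ has an affine minorant. A valid inequality without $w$ is recovered by adding arbitrarily large multiples of it to (11).

Take $(\bar w,\bar x,\bar z)\in P$ with its $L$ and $t$. Relabel the indicators so that $\bar z_1\ge\dots\ge\bar z_m$. Put $\lambda_k=\bar z_k-\bar z_{k+1}$ for $k=0,\dots,m$, with $\bar z_0=1$ and $\bar z_{m+1}=0$. Then $\bar z=\sum_k\lambda_kz^k$ is a convex combination.

We perturb the objective so that it is differentiable and attains its minima. For $\delta>0$ and $0<\varepsilon\le1$, let

$$
G(x)=\sum_{r\in R_1}(a_r^Tx)^2+\sum_{r\in R_2}f_r(a_r^Tx+\varepsilon)-b^Tx+\delta\sum_ix_i .
$$

For $r\in R_2$, the function $f_r(s+\varepsilon)-f_r(s)$ is concave, because $f_r'$ is concave. A concave function of a nonnegative linear form is submodular. Together with (A2), this shows that $G$ is submodular.

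The same difference is nondecreasing in $s$, because $f_r$ is convex. With $\eta=\sum_{r\in R_2}|f_r(\varepsilon)-f_r(0)|$, validity of (11) therefore gives

$$
G(x)\ge c_0-c^Tz^k-\eta+\delta\sum_ix_i\qquad(x\in X_k). \tag{12}
$$

Thus $G$ attains its minimum on each $X_k$, and Lemma 5 applies. Combining it with (12), we get

$$
L(U_G)\ge\sum_k\lambda_k\omega_k\ge c_0-c^T\bar z-\eta. \tag{13}
$$

Now choose the chain $s_k=a_r^Ty^k$ for $r\in R_1$, and the chain $s_k=a_r^Ty^k+\varepsilon$ for $r\in R_2$. The latter is positive and nondecreasing because $a_r\ge0$. Comparing the definitions of $U_G$ and $U_f$ gives

$$
U_G=\sum_{r\in R_1}U_{f_r}(a_r^Tx,z)+\sum_{r\in R_2}U_{f_r}(a_r^Tx+\varepsilon,z)-b^Tx+\delta\sum_ix_i .
$$

For $r\in R_2$, the coefficient of $s$ in $U_{f_r}$ is $f_r'(s_0)+\sum_kz_k\Delta_k$. Its value under $L$ is at most $f_r'(s_m)$. So (9) and (10) give

$$
L(U_G)\le\bar w-b^T\bar x+\delta\sum_i\bar x_i+\varepsilon\sum_{r\in R_2}f_r'(a_r^Ty^m+\varepsilon). \tag{14}
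$$

Fix $\delta$ and let $\varepsilon\to0$. Then $\eta\to0$. By (12) and $G(y^m)\le G(l)$, the vector $y^m$ stays bounded, so the derivatives in (14) are bounded above. From (13) and (14) we obtain

$$
\bar w-b^T\bar x+c^T\bar z+\delta\sum_i\bar x_i\ge c_0.
$$

Letting $\delta\to0$ proves (11). ∎

### 3.4. A Compact Conic Formulation

Write $K_r=K_{\rm sq}$ for $r\in R_1$ and $K_r=K_{f_r}$ for $r\in R_2$.

**Theorem 2.** *Assume (A1) and (A2), and let $f_r$ be operator convex for every $r\in R_2$. Then $(\bar w,\bar x,\bar z)\in\operatorname{cl\,conv}(W)$ if and only if there are $L\in\mathcal L_4$ and $t\in\mathbb R^R$ that satisfy (9) and*

$$
\Big(t_r,\ L\big((a_r^Tx)\,\phi\phi^T\big),\ L\big(\phi\phi^T\big)\Big)\in K_r\qquad(r\in R). \tag{15}
$$

*Proof.* Let $P'$ be the set described. For each $r$, apply Lemma 3 to

$$
\Lambda(p_0+sp_1)=L\big(p_0+(a_r^Tx)p_1\big).
$$

For $r\in R_2$, its sign conditions hold because $a_r\ge0$ and $L\in\mathcal L_4$. Thus (15) implies (10), and $P'\subseteq\operatorname{cl\,conv}(W)$ by Theorem 1.

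The set $P'$ is convex, and it is closed by the boundedness argument in the proof of Theorem 1. It remains to show that it contains $W$.

Given a point of $W$, let $L$ be evaluation at that point, and let $s=a_r^Tx$ and $t_r=f_r(s)$. The triple in (15) is $(f_r(s),sZ,Z)$ with $Z=\phi\phi^T$. For $r\in R_1$, the matrix defining $K_{\rm sq}$ is the outer product of the vector $(s,\phi)$ with itself. For $r\in R_2$, we have

$$
g_{f_r}\big(s(Z+\varepsilon I),Z+\varepsilon I\big)=(1+\varepsilon)f_r(s),
$$

so the triple lies in the closed cone $K_{f_r}$. ∎

The formulation has $O(nm^4+|R|)$ variables, $O(nm^4)$ linear constraints and $|R|$ conic constraints. Lemma 4 gives the following consequence.

**Corollary 1.** *Assume (A1) and (A2). Suppose each $f_r$, $r\in R_2$, is a positive multiple of a function in Lemma 4, with denominator at most $q$. Then $\operatorname{cl\,conv}(W)$ is the projection of a system of $O(nm^4)$ linear constraints and $O(q|R|)$ linear matrix inequalities of order $O(m^2)$.*

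For (1), factoring $Q$ gives $|R|\le2n$.

## 4. Connections to Earlier Work

### 4.1. The Scalar Perspective and Perspective Cuts

Let $n=m=1$ and $\kappa(1)=1$. In the basis $(1-z,z)$, the matrices in (15) for the term $f(x)$ are $M=\operatorname{diag}(0,\bar x)$ and $Z=\operatorname{diag}(1-\bar z,\bar z)$. For $0<\bar z<1$, the constraint reads

$$
t\ge(1-\bar z)f(0)+\bar zf(\bar x/\bar z).
$$

This is the perspective constraint of [15, 1, 16]. If $f(0)=0$, letting $s_0\to0$ in (10) gives

$$
t\ge f'(s_1)\bar x+\big(f(s_1)-s_1f'(s_1)\big)\bar z,
$$

which is the perspective cut of Frangioni and Gentile [15].

Our formulations can be combined with the hull theorem of [16]. Suppose $z_k$ also controls a block $\xi_k$ that does not occur in $F$. Let $\xi_k=0$ when $z_k=0$, and let $\xi_k$ lie in a nonempty compact convex set $\Gamma_k$ when $z_k=1$. The closed hull of the enlarged set is obtained by adding the constraints $\bar\xi_k\in\bar z_k\Gamma_k$.

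Indeed, these constraints are valid, closed and convex. Conversely, write $\bar\xi_k=\bar z_k\xi_k^*$ with $\xi_k^*\in\Gamma_k$. The linear map that appends $(z_k\xi_k^*)_k$ sends $W$ into the enlarged set, and so sends its closed hull into the closed hull of that set.

### 4.2. Submodularity and Moment Matrices

Sorting $\bar z$ and passing to nested supports is the construction behind the Lovász extension [23]; see [4] for continuous domains. Submodularity of the optimal value as a function of the indicators is used in [3, 18, 21].

The matrix $L(\phi\phi^T)$ is a moment matrix in the sense of Lasserre [20]. Bach [5] uses moment matrices and integral representations of operator convex functions to bound divergences from below. Bertsimas et al. [6] use a matrix perspective to relax rank constraints. What Lemmas 2 and 5 add is exactness for $W$ at a degree that is independent of $m$ and $n$.

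### 4.3. Upper Bounds

The separable result in [16] allows upper bounds, whereas we allow them only in the blocks $\xi_k$. The natural way to include a bound $x_i\le u$ would be to add $L((u-x_i)\pi)\ge0$ for products $\pi$. This fails even for one bound and products of $m-1$ factors. A related failure, for nonconvex submodular quadratics over a box, appears in [7].

**Lemma 6.** *Let $m\ge2$, $l=0$ and $F(x)=x_0^2+\sum_{j=1}^m(x_j-x_0)^2$, where $x_0$ is always on and $z_j$ controls $x_j$. There is a finitely supported distribution on $W$ such that $\mathbb E[(1-x_0)\pi]\ge0$ for every $(m-1)$-product $\pi$, but whose mean is not in $\operatorname{cl\,conv}(W\cap\{x_0\le1\})$.*

*Proof.* Let $C=2^{m+3}m(m+1)$. Define $b_k=Cb_{k-1}^2/b_1$ for $k\ge2$, with $b_1>0$ chosen so that $b_m=1$. Put $b_0=0$ and $\sigma=1-x_0$. The function

$$
G=(m+1)\sigma^2+\Big(b_1-2\sum_{j=1}^mb_j\Big)\sigma+\sum_{j=1}^m\big(x_j^2+2x_j(\sigma-b_j)\big)
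$$

differs from $F$ by an affine function. For $k=0,\dots,m$, let $y^k$ be the point with

$$
\sigma=\sigma_k:=\frac{\sum_{j\le k}b_j-b_1/2}{k+1},\qquad x_j=0\ \ (1\le j\le k),\qquad x_j=b_j-\sigma_k\ \ (j>k).
$$

Then $\sigma_0=-b_1/2$. For $k\ge1$ we have $b_{k-1}\le b_k/(2m+2)\le\sigma_k\le b_k$.

Let $k(z)$ be the largest index with $z_k=0$, or $0$ if there is none. We minimize $G$ for fixed $z$ subject to $x_0\le1$.

* If $k=k(z)\ge1$, then $y^k$ is optimal. The derivatives in $\sigma$ and in $x_j$, $j>k$, vanish there. The derivatives in $x_j$, $1\le j<k$, equal $2(\sigma_k-b_j)\ge0$. The optimal value is $\omega_k=-(k+1)\sigma_k^2-\sum_{j>k}b_j^2$.
* If $k(z)=0$, the optimum is $\sigma=0$, $x_j=b_j$, with value $\omega_0=-\sum_jb_j^2$. The point $y^0$ violates the bound and has value $\omega_0-b_1^2/4$.

Turning on an indicator cannot raise the optimal value, so $c_k=\omega_k-\omega_{k-1}\ge0$. Hence

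$$
G(x)+c^Tz-\omega_m\ge0 \tag{16}
$$

holds at every feasible point with $x_0\le1$. At $(y^k,z)$ with $k=k(z)\ge1$, its slack is

$$
\sum_{1\le j<k}c_jz_j\le\omega_{k-1}-\omega_0\le mb_{k-1}^2.
$$

For each $z$, give the point $(F(y^{k(z)}),y^{k(z)},z)\in W$ probability proportional to $1/|\sigma_{k(z)}|$. Up to normalization, $\mathbb E[\sigma\pi]$ is the sum of $\pi(z)$ over $z\ne(1,\dots,1)$, minus $\pi(1,\dots,1)$. This is nonnegative, since an $(m-1)$-product is independent of some coordinate.

Up to the same normalization, the expected slack of (16) is at most

$$
-\frac{b_1}{2}+2^m\,m(2m+2)\,\frac{b_1}{C}=-\frac{b_1}{4}<0 .
$$

Replacing $F(x)$ by $w$ in (16) gives a linear inequality that is valid for $W\cap\{x_0\le1\}$ and is violated by the mean. ∎

The distribution is supported on $W$, so its moments satisfy every constraint in Theorems 1 and 2.

## 5. Applications

### 5.1. Sparse Recovery from Count Data

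Suppose a count $N_i\ge0$ is observed at each vertex of a graph with edge set $E$. The count is Poisson with mean $x_i+\beta_i$, where $\beta_i>0$ is a known background rate. A smooth and sparse signal can be estimated by minimizing

$$
\sum_i\big(x_i-N_i\log(x_i+\beta_i)\big)+\sum_{ij\in E}q_{ij}(x_i-x_j)^2+c^Tz
$$

subject to $x_i\ge l_iz_i$, $x_i(1-z_i)=0$ and $z\in\{0,1\}^n$, where $q_{ij}\ge0$ and $l_i\ge0$.

The cost has the form (1) with operator convex $f_i$. Theorem 2 therefore gives a convex program of polynomial size with the same optimal value, for every graph. Here $g_f$ is an entry of the operator relative entropy, for which accurate semidefinite approximations are available [14]. If side constraints are added, the formulation remains a valid relaxation but need not be exact.

### 5.2. Power Costs with Minimum Operating Levels

Consider units that are either off or run at a level of at least $l_i$, at cost $q_ix_i^p$ with $q_i>0$. Power costs with indicators occur in the scheduling model of [1]. Add nonnegative multiples of $(x_i-x_j)^2$ to penalize imbalance between any pairs of units. For fixed rational $p\in[1,2]$ and no capacity limits, Corollary 1 gives an exact semidefinite formulation of polynomial size.

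### 5.3. Costs of Total Output

The non-quadratic terms need not be separable. Let $f$ be operator convex with $f''(0+)\le2q$. Then

$$
F(x)=f\Big(\sum_ix_i\Big)+q\sum_{i<j}(x_i-x_j)^2
$$

has mixed second derivatives at most $f''(0+)-2q\le0$. It satisfies (A1) and (A2), so Theorem 2 applies.

## 6. Conclusions

Under (A1) and (A2), and without upper bounds on the variables of the cost, the closed convex hull can be built one term at a time over a shared set of low-degree moments. For operator convex terms, each term needs only its operator perspective, and the formulation has polynomial size.

We have not tested the formulation computationally, and its size is a large polynomial. For general functions in $\mathcal F$, our description has infinitely many inequalities. We also leave open whether compact exact formulations exist with upper bounds, with free variables, or with terms such as $s^3$ whose derivative is not concave. Lemma 6 shows that upper bounds will require a different construction.
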